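# Recursive estimators of integrated squared density derivatives with infinitely many pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sheather–Jones bandwidth for estimating $I^{(m)}=\int [f^{(m)}]^2$ depends on $I^{(m+1)}$, whose own bandwidth depends on $I^{(m+2)}$, and so on. For the Gaussian kernel, we study the system of recursive estimators obtained by never ending this chain. Level $m\ge1$ has stepsize $\gamma_m/n$, and its bandwidth is the running minimum of the values proposed by level $m+1$. For a nonincreasing sequence $(\gamma_m)$ in $(0,2]$, the infinite system is strongly consistent for every finite $I^{(m)}$ of every density if and only if $\gamma_m\to0$. The stepsizes $\gamma_m=5/(2m+3)$ of Mokkadem and Pelletier satisfy this condition. With these stepsizes, level $m\ge2$ is asymptotically normal with the oracle variance when $I^{(m+2)}<\infty$. The same system also finds unknown smoothness. Suppose that $f$ is bounded and that the squared modulus of its characteristic function decays on average like $|\xi|^{-2s-1}$, as for piecewise smooth densities with jumps or kinks. Then the bandwidths of the levels $m>s-1$ are almost surely equivalent to explicit multiples of $n^{-1/(2s+1)}$. This fails if the number of levels is bounded.

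## 1 Introduction

Integrated squared density derivatives are the unknown quantities of plug-in bandwidth selection. Their estimation has been studied at length since Hall and Marron (1987) and Bickel and Ritov (1988). The standard method, due to Jones and Sheather (1991) and Sheather and Jones (1991), contains a regress: the bandwidth for one functional depends on the next functional.

Let $X_1,X_2,\dots$ be i.i.d. real random variables with density $f$ and characteristic function $\varphi$. Set $I^{(m)}=\frac1{2\pi}\int\xi^{2m}|\varphi(\xi)|^2d\xi$, which equals $\int[f^{(m)}]^2$ when it is finite. Let $K$ be the standard normal density and $K_h=h^{-1}K(\cdot/h)$. Set $J_m=(-1)^mK^{(2m)}(0)$, so that $J_m=(2m-1)J_{m-1}$. Mokkadem and Pelletier (2020) introduced the recursive estimator

$$\tilde I^{(m)}_n=\Big(1-\frac{\gamma_m}{n}\Big)\tilde I^{(m)}_{n-1}+\frac{\gamma_m}{n}\,\frac{(-1)^m}{n-1}\sum_{k=1}^nK^{(2m)}_{h_{m,n}}(X_n-X_k).\tag{1}$$

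For this kernel, their Corollary 4 recommends

$$\gamma_m=\frac5{2m+3},\qquad h^{**}_{m,n}=\Big(\frac{2J_m}{nI^{(m+1)}}\Big)^{1/(2m+3)}.\tag{2}$$

They estimate $I^{(m+1)}$ by a second recursion, with stepsize $2/n$, whose bandwidth is left to the user. We ask what happens when this pilot is tuned in the same way by a third recursion, the third by a fourth, and so on without end.

To define the system, fix $\bar h>0$, constants $\gamma_m\in(0,2]$, and a nondecreasing sequence of *heights* $\ell_n\in\mathbb N\cup\{\infty\}$. For all $m\ge1$, start from $\tilde I^{(m)}_1=0$ and $h_{m,1}=\bar h$. For $n\ge2$, set

$$h_{m,n}=\min\Bigg\{h_{m,n-1},\ \Big(\frac{2J_m}{n|\tilde I^{(m+1)}_{n-1}|}\Big)^{1/(2m+3)}\Bigg\},\tag{3}$$

with $1/0=\infty$. Define $\tilde I_n^{(m)}$ by (1) if $m\le\ell_n$, and set $\tilde I^{(m)}_n=0$ otherwise.

The absolute value and the running minimum in (3) are our additions. They deal with pilots that are negative or close to zero. No lower bound is imposed on the bandwidths, and no reference density is used. An update takes $n\ell_n$ kernel evaluations. The case $\ell_n\equiv\infty$ is well defined, since $\tilde I_n^{(m)}$ involves only finitely many levels.

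Earlier work on the regress concerns nonrecursive estimators. Park and Marron (1992) and Tenreiro (2003) studied rules with a fixed number of pilot stages, and Chacón and Tenreiro (2013) choose that number from the data. Botev, Grotowski and Kroese (2010) close a finite chain by a fixed-point equation. Loader (1999) stressed the dependence of plug-in rules on their pilots, and van Es and Hoogstrate (1997) showed that the usual rules adapt only partly to nonsmooth densities. For recursive density estimators, Slaoui (2014) uses pilots of prescribed order, and Comte and Marie (2020) select within a family of bandwidth sequences. We know of no study of an infinite system of pilot recursions.

We first show that the stepsizes decide whether the infinite system converges. If $\gamma_m\to0$, every finite $I^{(m)}$ is estimated strongly consistently. If $\inf\gamma_m>0$, all sufficiently high levels are unbounded, even for normal data. Thus the stepsizes (2), which were derived to minimize a variance, also stabilize the regress.

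We then work with these stepsizes. For $m\ge2$ and $I^{(m+2)}<\infty$, we prove a central limit theorem with the variance of the oracle bandwidth $h^{**}_{m,n}$. For bounded densities of exact smoothness $s$, in the sense of (A3) below, we obtain the exact almost sure behaviour of the bandwidths of the levels $m>s-1$. Finally, we apply these results to bandwidth selection for density estimation.

## 2 Assumptions and Main Results

We use the following assumptions.

**(A0)** $f$ is bounded.

**(A1)** $\ell_n\to\infty$. This includes the case $\ell_n\equiv\infty$.

**(A2)** $\gamma_m=5/(2m+3)$ for all $m\ge1$.

**(A3)** There are $s>0$ and $\beta>0$ such that $\psi(\xi)=\xi^{2s+1}|\varphi(\xi)|^2$ is bounded on $(0,\infty)$ and
$$\frac1{T'}\int_T^{T+T'}\psi\to\beta\quad\text{as }\min(T,T')\to\infty.$$

Assumption (A0) holds as soon as $I^{(1)}<\infty$. All our results are for a fixed density, and no uniformity in $f$ is claimed.

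**Theorem 1 (Convergence and divergence)**

1. *Let (A1) hold and let $\gamma_m\to0$. For every $m\ge1$ such that $I^{(m)}<\infty$, we have $\tilde I^{(m)}_n\to I^{(m)}$ a.s.*
2. *Let $\ell_n\equiv\infty$ and $\gamma=\inf_m\gamma_m>0$. There is $m_0$, depending only on $\gamma$, such that, if all the $I^{(k)}$ are finite, then $\limsup_n|\tilde I^{(m)}_n|=\infty$ a.s. for every $m>m_0$.*

The mechanism is as follows. Without averaging, the diagonal term of level $m$ alone would give $h_{m-1}^{-(2m+1)}=(m-\frac12)h_m^{-(2m+1)}$, so undersmoothing is amplified at each stage. The recursion averages over past bandwidths, which were larger. If they decay like $n^{-a}$, the factor $m-\frac12$ becomes about $\gamma_m/(2a)$ for large $m$.

**Remark 1** The nonrecursive Sheather–Jones chain degenerates when it is continued indefinitely. Fix a sample of distinct points, with empirical characteristic function $\varphi_n$. By linear independence of exponentials, $\inf_T\int_T^{T+1}|\varphi_n|^2>0$. Hence the Jones–Sheather estimator $\frac1{2\pi}\int\xi^{2m}e^{-h^2\xi^2/2}|\varphi_n|^2$ is at least $cJ_mh^{-2m-1}$ for all $m\ge1$ and $h\le\bar h$. Stage $m$ therefore multiplies the bandwidth by at most $(c'm)^{-1/(2m+1)}$. If the chain starts from $\bar h$ at level $\ell$, every bandwidth tends to zero as $\ell\to\infty$.

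Set $v_m=\int f^2\int[K^{(2m)}]^2$.

**Theorem 2 (Oracle variance)** *Let (A1) and (A2) hold, let $m\ge2$, and assume that $I^{(m+2)}<\infty$. Then $h_{m,n}/h^{**}_{m,n}\to1$ a.s., and*
$$n\,(h^{**}_{m,n})^{2m+1/2}\big(\tilde I^{(m)}_n-I^{(m)}\big)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac{5v_m}{2m+3}\Big).$$

This is the variance that Mokkadem and Pelletier computed for the unknown bandwidth $h^{**}_{m,n}$. The corresponding nonrecursive constant is $2v_m$. Their variance ratio, equal to $5/14$ for $m=2$, is thus attained by a data-driven procedure. The comparison is for the same kernel, since higher-order kernels give faster rates for smooth enough densities.

We now turn to densities of finite smoothness. Given $s>0$, set $a=1/(2s+1)$. For integers $m>s$, set

$$b_m=2a(m-s),\qquad \rho_m=\frac{(2m-1)\gamma_m}{2(\gamma_m+b_m)},\qquad d_m=\frac{\Gamma(m-s)}{2^{s+1/2}\,\Gamma(m+1/2)},$$

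$$F_{m,\beta}(x)=\big[\rho_m\big(x^{2m+1}+\beta d_mx^{2m-2s}\big)\big]^{1/(2m+1)}.$$

**Theorem 3 (Adaptation)** *Let (A0), (A2) and (A3) hold, and let $m\ge1$ satisfy $m>s-1$.*

1. *If $\liminf\ell_n/\log^2n>0$, then*
$$(\beta n)^{1/(2s+1)}h_{m,n}\to\frac1{\kappa_m(s)}\quad\text{a.s.},$$
*where*
$$\kappa_m(s)=\lim_{L\to\infty}F_{m+1,1}\circ\cdots\circ F_{L,1}(1/L)\in(0,\infty).$$
2. *If $(\ell_n)$ is bounded, there is $a_m<1/(2s+1)$ such that $\liminf n^{a_m}h_{m,n}>0$ a.s.*

The constant $\kappa_m(s)$ is an infinite nested radical involving every higher level. It depends neither on $\bar h$ nor on the heights.

**Remark 2** Suppose that the distributional derivative $f^{(k+1)}$ is an integrable function plus finitely many point masses $\delta_i$, not all zero. By the Riemann–Lebesgue lemma, (A3) holds with $s=k+\frac12$ and $\beta=\sum\delta_i^2$. This covers the uniform and exponential densities ($s=1/2$) and the Laplace and triangular densities ($s=3/2$).

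**Bandwidth selection for density estimation.** Consider the Rosenblatt estimator with kernel $K$. Let $\alpha_n^{\rm MISE}$ minimize its mean integrated squared error, and set
$$\alpha_n^*=(2\sqrt\pi\,nI^{(2)})^{-1/5},\qquad\tilde\alpha_n=(2\sqrt\pi\,n|\tilde I_n^{(2)}|)^{-1/5}.$$

**Corollary 1** *Let (A2) hold and let $\liminf\ell_n/\log^2n>0$.*

1. *If $I^{(2)}<\infty$, then $\tilde\alpha_n/\alpha_n^*\to1$ a.s. If $I^{(4)}<\infty$, then $n^{5/14}(\tilde\alpha_n/\alpha^*_n-1)$ has a centred normal limit.*
2. *If (A0) and (A3) hold with $s<2$, then $\tilde\alpha_n/\alpha_n^{\rm MISE}$ converges a.s. to a finite positive constant depending only on $s$.*

In Part 2 the functional $I^{(2)}$ is infinite, but its estimator diverges at the speed that gives $\tilde\alpha_n$ the optimal order. We do not claim that the constant equals one. Cross-validation is known to be asymptotically optimal for bounded densities (Stone, 1984).

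## 3 Proofs

By rescaling the data, we assume that $\bar h=1$. Assumption (A0) is in force throughout. Unless otherwise indicated, $c$ and $C$ are positive constants that do not depend on the level, the time or the bandwidth. When a level is fixed, the symbols $O$ and $o$ may depend on it and, in almost sure statements, on the sample path.

We use three classical results.

- A martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt))$ (Freedman, 1975).
- A function of $k$ independent variables that changes by at most $b$ when one variable is changed exceeds its mean by $t$ with probability at most $\exp(-2t^2/(kb^2))$ (McDiarmid, 1989).
- The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the sums of conditional variances tend to $1$ in probability and the sums of fourth moments tend to $0$ (Hall and Heyde, 1980, Section 3.2).

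### 3.1 Notation and preliminary lemmas

The function $G_{m,h}=(-1)^mK_h^{(2m)}$ has Fourier transform $g_{m,h}(\xi)=\xi^{2m}e^{-h^2\xi^2/2}$. Fourier inversion, Stirling's formula and one integration by parts give

$$|G_{m,h}|\le G_{m,h}(0)=\frac{J_m}{h^{2m+1}},\qquad\sup g_{m,h}\le\frac{CJ_m}{h^{2m}},\qquad|G_{m,h}(x)|\le\frac{CJ_m}{h^{2m}|x|}.\tag{4}$$

For $j\ge2$, define the following functions of $h$:

$$Q_m=\frac1{2\pi}\int g_{m,h}|\varphi|^2,\qquad D_{m,j}=\frac{J_m}{(j-1)h^{2m+1}},$$

$$A_{m,j}=Q_m+D_{m,j},\qquad\sigma_{m,j}^2=\Big(h+\frac1{j-1}\Big)D_{m,j}A_{m,j}.$$

All four are nonincreasing in $h$. Set also

$$Y_{m,j}(x)=\frac1{j-1}\sum_{k<j}G_{m,h}(x-X_k),\qquad Z_{m,j}=D_{m,j}+Y_{m,j}(X_j),$$

$$R_{m,j}=\int Y_{m,j}f-Q_m,\qquad\Delta_{m,j}=Y_{m,j}(X_j)-\int Y_{m,j}f.$$

Thus $Z=A+R+\Delta$. When no bandwidth is specified, these quantities are evaluated at $h_{m,j}$. This bandwidth is measurable with respect to $\mathcal F_{j-1}=\sigma(X_1,\dots,X_{j-1})$, so $\Delta_{m,j}$ is a martingale difference.

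Solving (1), we get

$$\tilde I^{(m)}_n=\sum_{2\le j\le n,\ \ell_j\ge m}w_{m,j,n}Z_{m,j},\qquad w_{m,j,n}=\frac{\gamma_m}j\prod_{i=j+1}^n\Big(1-\frac{\gamma_m}i\Big)=\frac{\gamma_m}j\Big(\frac jn\Big)^{\gamma_m}e^{O(1/j)},$$

uniformly in $m$ and $n$.

**Lemma 1** *There are events $\Omega_j\in\mathcal F_{j-1}$ with $\sum_jP(\Omega_j^c)<\infty$ such that, on $\Omega_j$, we have $\min_{k<l<j}|X_k-X_l|\ge j^{-4}$ and, for all $m\le j$ and $h\in(0,1]$,*
$$|R_{m,j}|\le C\sigma_{m,j}\log^2j,\qquad\|Y_{m,j}\|_\infty\le C\sqrt{jD_{m,j}A_{m,j}}\,\log j,\qquad\int Y_{m,j}^2f\le Cj\sigma_{m,j}^2\log^2j.$$

*Proof.* We drop the indices and set
$$S=\frac1{2\pi}\int g|\varphi_{j-1}|^2=\frac1{(j-1)^2}\sum_{k,l<j}G(X_k-X_l).$$
The Cauchy–Schwarz inequality and Plancherel's identity give $\|Y\|_\infty^2\le G(0)S$ and $\|Y\|_2^2\le S\sup g$. By (4), the last two bounds of the lemma follow from $S\le CA\log^2j$.

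First fix $m$ and $h$. The norm of $\varphi_{j-1}-\varphi$ in $L^2(g\,d\xi/2\pi)$ has mean at most $\sqrt D$. It changes by at most $2\sqrt{G(0)}/(j-1)$ when one observation is changed. Hence $\sqrt S\le\sqrt Q+C\sqrt D\log j$, except with probability $e^{-\log^2j}$.

Next, $R$ is the centred average of the variables $(G*f)(X_k)$. These are bounded by $\sqrt{G(0)Q}$ and have variance at most $\|f\|_\infty Q\sup g$. Freedman's inequality gives $|R|\le C\sigma\log^2j$, except with probability $2e^{-\log^2j}$.

Take a union bound over $m\le j$ and over a geometric grid of ratio $1+j^{-4}$ in $[j^{-5},1]$. Since $\partial_hG_{m,h}=-hG_{m+1,h}$, rounding $h$ up to the grid changes $G$, and hence $R$ and $S$, by at most $Cj^{-2}D$. As $\sigma\ge D/\sqrt j$, the bounds extend to all $h\in[j^{-5},1]$.

Finally, the spacing condition fails with probability $O(j^{-2})$. When it holds and $h<j^{-5}$, (4) gives $S\le CD$ and $|R|\le2\|G\|_2\|f\|_2\le C\sqrt h\,jD\le C\sigma$. ∎

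**Lemma 2**

1. *Let $\theta_{m,j,p}\in[0,1]$ be $\mathcal F_{j-1}$-measurable. Almost surely, for all large $p$, all $m\le p$ and all $q\in(p,2p]$,*
$$\Big|\sum_{j=p+1}^q\theta_{m,j,p}\frac{Z_{m,j}-A_{m,j}}{\sigma_{m,j}}\Big|\le p\log^3p.$$
2. *Almost surely, for all large $p$, all $m\le p$ and all $n>p$,*
$$\Big|\sum_{j=p+1}^nw_{m,j,n}(Z_{m,j}-A_{m,j})\Big|\le C\gamma_m\log^4n\,\max_{p<j\le n}(j/n)^{\gamma_m}\sigma_{m,j}.$$

*Proof.* Almost surely, $\Omega_j$ holds for all large $j$. The terms $R_{m,j}$ then contribute at most $Cp\log^2p$ to the first sum. The martingale $\sum_j\theta_{m,j,p}\mathbf 1_{\Omega_j}\Delta_{m,j}/\sigma_{m,j}$ has increments bounded by $Cp\log p$ and total conditional variance at most $Cp^2\log^2p$. It exceeds $\frac12p\log^3p$ in absolute value with probability at most $2e^{-c\log^2p}$. A union bound and the Borel–Cantelli lemma give Part 1.

For Part 2, note that $w_{m,j,n}(j-1)^{-3/2}$ is nonincreasing in $j$, while $(j-1)^{3/2}\sigma_{m,j}$ is nondecreasing. Apply Part 1 with $\theta=1$, and then Abel's inequality twice. This bounds the sum over a block $(p,q]$ with $q\le2p$ by $C\gamma_m(q/n)^{\gamma_m}\sigma_{m,q}\log^3p$. The range $(p,n]$ splits into $O(\log n)$ such blocks. ∎

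By the definition of $\sigma_{m,j}$, for every $h\le1$,

$$\frac{\sigma_{m,j}^2}{A_{m,j}^2}\le\min\Big\{h,\frac{hD_{m,j}}{Q_m}\Big\}+\frac1{j-1}.\tag{5}$$

Since $Q_m(h)\ge Q_m(1)>0$, the right-hand side is $O(j^{-1/(2m+1)})$ for fixed $m$, uniformly in $h$. Lemma 2 therefore shows that, almost surely, for every fixed level $m\le\sup_n\ell_n$ and every $b\ge0$,

$$A_{m,j}=O(j^b)\quad\Longrightarrow\quad\tilde I^{(m)}_n=\sum_{j=2}^nw_{m,j,n}A_{m,j}+o(n^b).\tag{6}$$

We shall combine this with

$$\sum_{j=2}^nw_{m,j,n}\,j^b\sim\frac{\gamma_m}{\gamma_m+b}\,n^b\qquad(b>-\gamma_m).\tag{7}$$

The next lemma is deterministic. It shows that large partial sums at level $m$ force a small bandwidth at level $m-1$.

**Lemma 3** *Let $2\le m\le\ell_p$ and $p<q\le2p$, and let $(H_j)$ be positive and nondecreasing. Then*
$$\Big|\sum_{j=p+1}^q\frac{Z_{m,j}}{H_j}\Big|\le\frac{8J_m}{m\gamma_mH_p\,h_{m-1,q+1}^{2m+1}}.$$

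*Proof.* By (3), for $p\le j\le q$, we have $|\tilde I_j^{(m)}|\le\Theta:=2J_m/(mp\,h_{m-1,q+1}^{2m+1})$. By (1), for $p<i\le q$,
$$\gamma_m\sum_{j=p+1}^iZ_{m,j}=i\tilde I^{(m)}_i-p\tilde I^{(m)}_p+(\gamma_m-1)\sum_{j=p+1}^i\tilde I^{(m)}_{j-1}.$$
This is at most $4p\Theta$ in absolute value. Abel's inequality concludes the proof. ∎

**Lemma 4** *Fix $\varepsilon>0$. Almost surely, the following holds for all large $n$. Let $2\le m\le\log^2n$ and $p=\lceil(1-1/m)n\rceil$. If $m\le\ell_p$ and $\sigma_{m,j}\le j^{-\varepsilon}A_{m,j}$ for $p<j<n$, then*
$$h_{m-1,n}^{2m+1}\le\frac{CJ_m}{\gamma_m\,n\,Q_m(h_{m,p})}.$$

*Proof.* The sequence $H_j=(j-1)A_{m,j}$ is nondecreasing. Part 1 of Lemma 2, with $\theta_{m,j,p}=\min\{1,p^{1+\varepsilon}\sigma_{m,j}/H_j\}$, gives
$$\sum_{j=p+1}^{n-1}\frac{Z_{m,j}}{H_j}\ge\sum_{j=p+1}^{n-1}\frac1{j-1}-p^{-\varepsilon}\log^3p\ge\frac1{2m}.$$
It remains to apply Lemma 3. ∎

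In view of (5), Lemma 4 shows that, under (A1),

$$h_{m,n}=O(n^{-1/(2m+3)})\quad\text{a.s., for every }m\ge1.\tag{8}$$

### 3.2 Stability of the system

In this subsection we assume (A1) and $\gamma_m\to0$. We also assume that, for some $s>0$ and $\beta\ge0$, and for all $m>s$,

$$Q_m(h)\le CJ_mh^{2s-2m}\quad(h\le1),\qquad\lim_{h\to0}h^{2m-2s}Q_m(h)=\beta d_mJ_m.\tag{9}$$

Note that $b_m=a(2m+1)-1$.

**Lemma 5** *Almost surely, there is $M$ such that $h_{m,n}\ge\underline h_{m,n}:=m^{-21}n^{-a}$ for all $m\ge M$ and all $n\ge1$.*

*Proof.* Fix a sample path on which Part 2 of Lemma 2 holds and $|X_j-X_k|\ge c_0j^{-4}$ for all $k<j$. By Lemma 1, such a $c_0>0$ exists almost surely. We take $M$ large, depending on the path but not on $n$, and argue by induction on $n$. The case $n=1$ is clear.

Assume the claim up to time $n$, and let $m>M$. Set
$$B_j=\frac{J_m}{j\,\underline h_{m,j}^{2m+1}}=J_m\,m^{21(2m+1)}j^{b_m}.$$
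Since $j\underline h_{m,j}^{2s+1}\le1$, (9) gives, for $j\le n$,
$$D_{m,j}\le2B_j,\qquad A_{m,j}\le CB_j,\qquad\sigma_{m,j}\le CB_j(\underline h_{m,j}+1/j)^{1/2}.$$

If $j\le m^4$, the last bound in (4) gives
$$|Z_{m,j}|\le B_j\big(2+Cc_0^{-1}j^5m^{-21}\big)\le3B_j.$$
If $j>m^4$, we have $\sigma_{m,j}\le CB_jj^{-a/4}/m\le CB_nn^{-a/4}/m$, because $b_m\ge1$. We apply Part 2 of Lemma 2 to these later terms and obtain
$$|\tilde I^{(m)}_n|\le C\gamma_m\sum_{j\le n}\frac{B_j}j+\frac{C\gamma_mB_n}{m}\,n^{-a/4}\log^4n\le\frac{C\gamma_mB_{n+1}}m.$$

The factor $(m/(m-1))^{21(2m+1)}$ is bounded, so
$$\frac{(n+1)|\tilde I_n^{(m)}|}{2J_{m-1}}\le C\gamma_m\,\underline h_{m-1,n+1}^{-(2m+1)}.$$
For $M$ large, $C\gamma_m\le1$. Then (3) gives $h_{m-1,n+1}\ge\underline h_{m-1,n+1}$. ∎

Set $x_{m,n}=n^{-a}/h_{m,n}$. Let $\underline x_m$ and $\bar x_m$ be its lower and upper limits as $n\to\infty$.

**Lemma 6** *Almost surely, $\bar x_m\le m^{21}$ for all large $m$. Moreover, for every $m\ge2$ with $m>s$, we have $\bar x_m<\infty$ and*
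$$F_{m,\beta}(\underline x_m)\le\underline x_{m-1}\le\bar x_{m-1}\le F_{m,\beta}(\bar x_m).$$

*Proof.* The first assertion follows from Lemma 5. If $m>s$ and $\bar x_m<\infty$, then (8) and (9) give
$$A_{m,j}=J_mj^{b_m}\big(x_{m,j}^{2m+1}+\beta d_mx_{m,j}^{2m-2s}+o(1)\big).$$
By (3),
$$h_{m-1,n}^{-(2m+1)}=\max\Big\{1,\ \max_{2\le j\le n}\frac{j|\tilde I^{(m)}_{j-1}|}{2J_{m-1}}\Big\}.$$
The inequalities now follow from (6) and (7). In particular $\bar x_{m-1}<\infty$, and we conclude by downward induction. ∎

### 3.3 Proof of Theorem 1

If $s\ge1$ is an integer and $I^{(s)}<\infty$, then, for $m>s$,

$$Q_m(h)\le I^{(s)}\sup_\xi\xi^{2m-2s}e^{-h^2\xi^2/2}\le CJ_m\,m^{-s}h^{2s-2m}.\tag{10}$$

#### Proof of Part 1

Let $s\ge1$ be an integer with $I^{(s)}<\infty$. By (10) and dominated convergence, (9) holds with $\beta=0$. Lemma 6 gives, for large $L$,
$$\bar x_s\le L^{21}\prod_{k=s+1}^L\rho_k^{1/(2k+1)}.$$
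Since $\rho_k\le C\gamma_k\to0$, the product decays faster than any power of $L$. Hence $\bar x_s=0$, which means that $D_{s,j}\to0$. By (8), $Q_s(h_{s,j})\to I^{(s)}$. Thus $A_{s,j}\to I^{(s)}$, and (6) and (7) with $b=0$ give the result.

#### Proof of Part 2

We show that a high frequency travels down the levels in polynomial time. Set $\Lambda=\lceil400/\gamma\rceil$, $\nu=4+12\Lambda$ and $s=2\nu+2$, and let $L$ be a large integer. Say that level $m$ is *reached* at time $p$ if $h_{m,p}^2\le m/L$. A reached level stays reached, and level $L$ is reached from the start.

**One trial.** Suppose that a level $m\in(s,L]$ is reached at a stopping time $p\in[L^4,L^\nu]$. Set
$$q=p+\lceil\Lambda p/m\rceil\le2p,\qquad H_j=J_mh_{m,j}^{-2m-1},\qquad\zeta_j=Z_{m,j}/H_j.$$
For $p<j\le q$, (10) gives $Q_m\le CL^{-s}H_j$. Therefore $A_{m,j}\le2D_{m,j}$ and
$$\Big|\int Y_{m,j}f\Big|\le\sqrt{H_jQ_m}\le CL^{-\nu-1}H_j.$$
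It follows that $E(\zeta_j\mid\mathcal F_{j-1})\ge1/(4p)$. On $\Omega_j$, Lemma 1 also gives $|\zeta_j|\le Cp^{-1/2}\log p\le1/m$.

Replace $\zeta_j$ by $1/(4p)$ outside $\Omega_j$. Call the trial *successful* if one of the partial sums $\sum_{j=p+1}^i\zeta_j$, $i\le q$, exceeds $48/(\gamma m)$ in absolute value. Optional stopping at the first such $i$, or at $q$, gives
$$\frac{q-p}{4p}\,P(\text{failure}\mid\mathcal F_p)\le\frac{48}{\gamma m}+\frac1m\le\frac{50}{\gamma m}.$$
The conditional probability of success is thus at least $1/2$.

If the trial succeeds and $\Omega_j$ holds for $p<j\le q$, Lemma 3 gives
$$\Big(\frac{h_{m,p}}{h_{m-1,q+1}}\Big)^{2m+1}>6\ge\Big(\frac m{m-1}\Big)^{m+1/2}.$$
Level $m-1$ is then reached at time $q+1$. Note that $q+1\le pe^{2\Lambda/m}$.

**Successive trials.** Start at level $L$ at time $L^4$. Perform trials one after another, moving down one level after each success. Stop at level $s$, or earlier if some $\Omega_j$ has failed during a trial or the time exceeds $L^\nu$.

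Given the past, the number $N_m$ of trials at level $m$ is dominated by a geometric variable of mean $2$. Hence
$$E\exp\Big(\sum_{m=s+1}^L\frac{N_m}m\Big)\le\prod_{m=s+1}^L\Big(1+\frac4m\Big)\le L^4.$$
With probability at least $1-L^{-2}$, we therefore have $\sum N_m/m\le6\log L$. In that case the time never exceeds $L^{4+12\Lambda}=L^\nu$.

By the Borel–Cantelli lemma and Lemma 1, almost surely, for all large $L$, every level in $[s,L]$ is reached at time $L^\nu$. Thus $h_{m,n}=O(n^{-1/(2\nu)})$ for every $m\ge s$. If $\tilde I^{(m+1)}_n$ were bounded, (3) would give $\liminf n^{1/(2m+3)}h_{m,n}>0$. This is impossible, since $2m+3>2\nu$. Part 2 follows with $m_0=s$. ∎

### 3.4 Proof of Theorem 2

**The bandwidth.** By Theorem 1, $\tilde I_n^{(m+2)}\to I^{(m+2)}>0$, so $h_{m+1,j}\asymp j^{-1/(2m+5)}$. Consequently,
$$A_{m+1,j}=I^{(m+1)}+O(h_{m+1,j}^2),\qquad\sigma_{m+1,j}=O(h_{m+1,j}^{3/2}).$$
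Since $\gamma_{m+1}=5/(2m+5)$, Lemma 2 and (7) give $\tilde I^{(m+1)}_n=I^{(m+1)}+O(n^{-1/(2m+5)})$ a.s. Writing $\eta_j=h^{**}_{m,j}$, we deduce from (3) that
$$h_{m,j}=\eta_j\big(1+O(j^{-1/(2m+5)})\big)\quad\text{a.s.}$$

Set $h_j'=h_{m,j}$ if $|h_{m,j}/\eta_j-1|\le\frac12j^{-1/(2m+6)}$, and $h_j'=\eta_j$ otherwise. This sequence is predictable and eventually equals $h_{m,j}$. We drop the index $m$ and write $\gamma=\gamma_m$, so that $\eta_j^5\asymp j^{-\gamma}$. Then
$$\tilde I_n^{(m)}-I^{(m)}=\sum_{j=2}^nw_{j,n}\big[A_j(h'_j)-I^{(m)}+R_j(h_j')+\Delta_j(h_j')\big]+O(n^{-\gamma})\quad\text{a.s.}$$
The normalizing factor in the theorem is of order $n^{\gamma/2}$.

**Negligible terms.** We have $Q_m(h)=I^{(m)}-\frac12h^2I^{(m+1)}+O(h^4)$ and $J_m/(j\eta_j^{2m+1})=\frac12\eta_j^2I^{(m+1)}$. Hence
$$A_j(h_j')-I^{(m)}=O\big(\eta_j^2j^{-1/(2m+6)}+\eta_j^4\big)=o(j^{-\gamma/2}).$$
By the Cauchy–Schwarz inequality and $I^{(m+2)}<\infty$,
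$$E|R_j(h_j')|\le Cj^{-1/2}\int g_{m,\eta_j/2}|\varphi|=O\big(j^{-1/2}\eta_j^{-(2m-3)/2}\big)=O(\eta_j^3)=o(j^{-\gamma/2}).$$
By (7), these two terms contribute $o_P(n^{-\gamma/2})$.

Next, $|g_{m,h'_j}-g_{m,\eta_j}|\le\epsilon_j\eta_j^2g_{m+1,\eta_j/2}$ for a deterministic sequence $\epsilon_j\to0$. Plancherel's identity gives
$$E[\Delta_j(h'_j)-\Delta_j(\eta_j)]^2\le C\epsilon_j^2\eta_j^4\int g^2_{m+1,\eta_j/2}\Big(|\varphi|^2+\frac1j\Big)=o\Big(\frac1{j\eta_j^{4m+1}}\Big).$$

Let $W_j(x,y)$ be the function $(-1)^mK^{(2m)}((x-y)/\eta_j)$, centred in each of its two variables with respect to $f$. Set $U_j=\sum_{k<j}W_j(X_j,X_k)$. Then
$$\Delta_j(\eta_j)=\frac{U_j}{(j-1)\eta_j^{2m+1}}+\big[(G_{m,\eta_j}*f)(X_j)-Q_m(\eta_j)\big].$$
The bracket has variance $O(\eta_j^{4-2m})=o(j^{-1}\eta_j^{-4m-1})$. Moreover,

$$\sum_{j=2}^n\frac{w_{j,n}^2}{j\eta_j^{4m+1}}\sim\frac{\gamma}{n^2\eta_n^{4m+1}},\tag{11}$$

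and the $j$-th term of this sum is of order $n^{-2\gamma}j^{\gamma-1}$. By orthogonality of martingale differences, it only remains to study $\sum_jw_{j,n}U_j/((j-1)\eta_j^{2m+1})$.

**The main term.** We follow the method of Hall (1984). The kernels $W_j$ are uniformly bounded, and
$$\sup_yE|W_j(X_1,y)|=O(\eta_j),\qquad EW_j(X_1,X_2)^2\sim v_m\eta_j.$$
Therefore $EU_j^2\sim v_mj\eta_j$ and $EU_j^4=O(j\eta_j+j^2\eta_j^2)=O((EU_j^2)^2)$.

The kernel $\Gamma_j(y,z)=E[W_j(X_1,y)W_j(X_1,z)]$ is centred in each variable. It satisfies $\|\Gamma_j\|_\infty=O(\eta_j)$ and $E|\Gamma_j(X_1,X_2)|=O(\eta_j^2)$. Thus
$$E(U_j^2\mid\mathcal F_{j-1})=\sum_{k,l<j}\Gamma_j(X_k,X_l)$$
has variance $O(j\eta_j^2+j^2\eta_j^3)=o((EU_j^2)^2)$.

The largest term in (11) is negligible with respect to the sum. Both conditions of the martingale central limit theorem therefore hold, and (11) gives the limit variance $\gamma v_m$. ∎

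### 3.5 Proof of Theorem 3

For $m>s$,
$$Q_m(h)=\frac{h^{2s-2m}}\pi\int_0^\infty t^{2m-2s-1}e^{-t^2/2}\psi(t/h)\,dt.$$
The weight $t^{2m-2s-1}e^{-t^2/2}$ has integral $\pi d_mJ_m$, and $d_m\sim(2m)^{-s-1/2}$. By (A3), $\psi(\cdot/h)$ is bounded and converges weakly to $\beta$ as $h\to0$. Hence (9) holds.

We also need a lower bound that is uniform in the level. Choose $T_0$ such that the averages in (A3) exceed $\beta/2$ when $T,T'\ge T_0$. For large $m$, the weight has its mode at $t_0=\sqrt{2m-2s-1}\ge T_0$. The second derivative of its logarithm is at most $-1$ everywhere and at least $-2$ on $[t_0,\infty)$. So the weight is at least a constant times its integral on $[t_0,t_0+T_0]$. It follows that

$$Q_m(h)\ge c\,d_mJ_mh^{2s-2m}\qquad\text{for all large }m\text{ and all }h\le1.\tag{12}$$

#### Proof of Part 1

We write $F_m$ for $F_{m,\beta}$.

**Step 1: $\underline x_m\ge e^{-C\sqrt m}$ for large $m$.** By (5) and (12), $\sigma_{m,j}^2\le Cd_m^{-1}j^{-a}A_{m,j}^2$. Hence there is $C_0$ such that, almost surely, Lemma 4 applies with $\varepsilon=a/4$ for all large $m$ and all $n\ge e^{C_0\sqrt m}$. This is where the assumption on the heights is used.

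Set $u_m(n)=\log(n^ah_{m,n})$, so that $u_m(n)\le a\log n$. In Lemma 4 we have $\log(n/p)\le2/m$. Together with (12), the lemma gives
$$(2m+1)\,u_{m-1}(n)\le2(m-s)\,u_m(p)+C\log m.$$
Fix $N$ and set $u_m^*=\max_{n\le N}u_m(n)$. For all $m$ beyond a threshold independent of $N$,
$$u^*_{m-1}\le\max\Big\{aC_0\sqrt m,\ \frac{2(m-s)}{2m+1}u^*_m+\frac{C\log m}m\Big\}.$$
Moreover, for large $m$,
$$\frac{2(m-s)}{2m+1}\sqrt m\le\sqrt{m-1}-\frac s{2\sqrt m}.$$
With $C_1=2aC_0$, the bound $u_m^*\le C_1\sqrt m$ therefore passes from $m$ to $m-1$ for all large $m$. It holds trivially when $C_1\sqrt m\ge a\log N$, so it holds for all $m$ beyond a threshold independent of $N$. Letting $N\to\infty$ proves the claim.

**Step 2: $\bar x_m\le z_m:=m^{-(1+a)/2}$ for large $m$.** Write
$$F_m(x)=x\,[\rho_m(1+r_m(x))]^{1/(2m+1)},\qquad r_m(x)=\beta d_mx^{-2s-1}.$$
We have $\rho_m\le C/m$ and $r_m(z_m)\asymp\sqrt m$. Thus, for large $m$, $F_m(x)\le xe^{-22/m}$ whenever $x\ge z_m$. Since $F_m$ is increasing, iterating Lemma 6 gives
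$$\bar x_m\le\max\Big\{z_m,\ L^{21}\prod_{k=m+1}^Le^{-22/k}\Big\}.$$
Letting $L\to\infty$ proves the claim. We also see that $F_m$ maps $(0,z_m]$ into $(0,z_{m-1}]$ for large $m$.

**Step 3: contraction.** We have
$$\frac{d\log F_k(x)}{d\log x}=1-\frac{2s+1}{2k+1}\,\frac{r_k(x)}{1+r_k(x)}\in(0,1).$$
On $(0,z_k]$, this is at most $1-(s+\frac12)/k+O(k^{-3/2})$.

Fix $m$ as in the theorem, and set $\Phi_L=F_{m+1}\circ\cdots\circ F_L$. In logarithmic coordinates, $\Phi_L$ has Lipschitz constant $O(L^{-s-1/2})$ on $(0,z_L]$. By Lemma 6 and Steps 1 and 2, for large $L$,
$$0<\Phi_L(e^{-C\sqrt L})\le\underline x_m\le\bar x_m\le\Phi_L(z_L).$$
The logarithm of the ratio of the two extreme terms is $O(L^{-s})$, and $\Phi_L(\beta^a/L)$ lies between them. Hence
$$\underline x_m=\bar x_m=\lim_{L\to\infty}\Phi_L(\beta^a/L)\in(0,\infty).$$
Since $F_{k,\beta}(\beta^ax)=\beta^aF_{k,1}(x)$, this limit equals $\beta^a\kappa_m(s)$.

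#### Proof of Part 2

Let $\ell=\max_n\ell_n$. For $m\ge\ell$ we have $h_{m,n}=1$, and we take $a_m=0$.

Now let $2\le m\le\ell$ with $m>s$, and suppose that $h_{m,n}^{-1}=O(n^{a_m})$ with $0\le a_m<a$. By (9), $A_{m,j}=O(j^{2(m-s)a_m})$. Then (6), (7) and (3) give $h_{m-1,n}^{-1}=O(n^{a_{m-1}})$, where
$$a_{m-1}=\frac{1+2(m-s)a_m}{2m+1}<a.$$
We conclude by downward induction. ∎

### 3.6 Proof of Corollary 1

Part 1 follows from Theorems 1 and 2 and the delta method.

For Part 2, Theorem 3 and the proof of Lemma 6 show that $n^{-b_2}\tilde I_n^{(2)}$ has a finite positive limit. By (3) and Theorem 3,
$$\tilde\alpha_n\sim2^{-3/10}h_{1,n}\sim2^{-3/10}\kappa_1(s)^{-1}(\beta n)^{-a}.$$
The mean integrated squared error at bandwidth $\alpha$ equals
$$\frac1{2\sqrt\pi\,n\alpha}+\frac1{2\pi}\int\big(1-e^{-\alpha^2\xi^2/2}\big)^2|\varphi(\xi)|^2d\xi+O(1/n),$$
uniformly in $\alpha$. The second term is increasing in $\alpha$. By (A3), as $\alpha\to0$, it is equivalent to $\beta e_s\alpha^{2s}$, where
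$$e_s=\frac1\pi\int_0^\infty\big(1-e^{-t^2/2}\big)^2t^{-2s-1}dt<\infty.$$
Hence $\alpha_n^{\rm MISE}\sim(4\sqrt\pi\,s\,e_s\,\beta n)^{-a}$, and Part 2 follows. ∎
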